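# The Impact of Frozen Decision Rules in Batched Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batched linear bandits in which the agent must keep one randomized decision rule for a whole batch. This restriction is often bundled with batched feedback, and we isolate its cost. Our analysis is policy-agnostic: we ask by what factor regret must grow when an arbitrary batch policy is replaced by one with frozen rules. For batch size $b$, dimension $d$ and Gaussian noise, we prove matching lower and upper bounds. With a fixed action set the factor is $(1+o(1))\log^*\min\{b,d\}$. With action sets drawn independently from a known distribution it is $\Theta(\min\{b,\sqrt d\})$. In high dimension, a factor $b^{1-\varepsilon}$ persists with bounded mean rewards and a constant noise level. The factor $b$ in the bound of Provodin et al. can therefore be caused entirely by the frozen rule, even for a policy that never needs a reward before its batch ends.

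## I. Introduction

Bandit algorithms in marketing, recommendation and clinical research are commonly run in batches. The word "batch" covers two different restrictions:

- Rewards are revealed only when a batch ends. This is usually imposed by the application.
- One decision rule is deployed throughout the batch. This is usually an engineering choice, since an agent waiting for rewards still sees the arriving contexts and its own actions.

Provodin, Gajane, Pechenizkiy and Kaptein [1] impose both. Under structural assumptions on an online policy $\pi$, they bound the regret of its batch version over $n$ rounds by $bR_{n/b}(\pi)$. They regard the second restriction as mild, and close by asking whether rules that vary within a batch could give tighter bounds.

In this work we determine how much varying the rule can gain. We compare policies that receive the same feedback at the same times, and we compare them instance by instance. Our contributions are the following:

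1. For a fixed action set, we show that the price of freezing the rule is an iterated logarithm, with leading constant one (Section III-A).
2. For i.i.d. action sets, we prove a lower bound $\Omega(\min\{b,\sqrt d\})$ and match it by an exact simulation of an arbitrary batch policy (Section III-B).
3. We show that an almost linear price in $b$ persists at a constant noise level (Section III-C).

### A. Related work

Most work on batched bandits asks how many batches are needed for optimal regret rates [2], [3], [4]. For i.i.d. contexts, $O(\log\log n)$ batches with rules fixed in advance give the minimax rate up to logarithms [5], [6]. Yu and Oh [7] distinguish such *strictly batched* policies from policies that adapt to contexts within a batch. They use this adaptivity to improve computation and logarithmic factors. To our knowledge, no earlier work separates the two classes in regret under the same feedback, or determines the largest possible gap.

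The closest work to our upper bound is by Zanette et al. [8]. They run reward-free LinUCB on offline contexts and deploy the uniform mixture of its rules. The resulting Gram matrices are comparable with high probability after a ridge term is added. Our replay step uses their idea. However, we must handle an arbitrary policy, dominate its Gram matrix surely and without a ridge, and control the regret on every instance. Feeding stored rewards to a simulated policy is the approach of Joulani et al. [9] to delayed feedback.

Our lower bounds use informative but suboptimal actions, as in [10], and a chain construction in the spirit of pointer chasing [11]. The tower recursion behind $\log^*$ is familiar from parallel load balancing [12]. The coding in Section III-C draws on wiretap codes [13] and fuzzy extractors [14].

## II. Problem formulation

### A. Decision procedure and rewards

In round $t$ the agent sees a finite nonempty set $\mathcal A_t\subset\mathbb R^d$, chooses $A_t\in\mathcal A_t$, and earns
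$$X_t=\langle\theta,A_t\rangle+\eta_t .$$
The instance $\theta$ is unknown and satisfies $\|\theta\|_2\le1$. The sets are i.i.d. with a known law $\mathcal D$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$. The action set is *fixed* if $\mathcal D$ is a point mass. Gaps and regret are
$$\Delta_\theta(x,a)=\max_{a'\in x}\langle\theta,a'-a\rangle,\qquad R_n(\pi,\theta)=\mathbb E\sum_{t=1}^n\Delta_\theta(\mathcal A_t,A_t).$$
The *cost* of a collection of rounds is the sum of their gaps, and its *Gram matrix* is $\sum_t A_tA_t^\top$.

### B. Sequential batch learning

The horizon $n=Mb$ is divided into $M$ batches of size $b$. Every policy may use a random seed and everything observed in completed batches. We distinguish three classes, each containing the next.

- A **batch policy** may also use all action sets seen so far in the current batch.
- A **strict policy** may also use $t$ and $\mathcal A_t$, but no other action set of the current batch.
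- A **frozen policy** selects one map $q$ at the start of each batch and plays $A_t=q(\mathcal A_t,U_t)$ throughout it. The $U_t$ are fresh independent uniform variables, recorded for later batches.

The *price of freezing* is the infimum of all $\rho\ge1$ with the following property. For all $\mathcal D,\sigma,n$ and every batch policy $\pi$, some frozen policy $\pi'$ satisfies
$$R_n(\pi',\theta)\le\rho\,R_n(\pi,\theta)\quad\text{for all }\theta. \tag{1}$$
We denote the price by $\rho_{\rm iid}(b,d)$, and by $\rho_{\rm fix}(b,d)$ when only fixed action sets are allowed.

Let $\mathrm{tw}(0)=1$, $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$ and $\log^*y=\min\{j\ge0:\mathrm{tw}(j)\ge y\}$. We write $G^+$ for the pseudoinverse of $G$.

### C. Preliminaries

Given its seed and the completed batches, a batch policy follows a *plan* $f=(f_1,\dots,f_b)$. On action sets $x_1,\dots,x_b$ it plays $a_i=f_i(x_1,\dots,x_i)$. Put
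$$V=\sum_{i=1}^b a_ia_i^\top,\qquad C=\mathbb E\sum_{i=1}^b\Delta_\theta(x_i,a_i).$$
A *$\rho$-covering* of $f$ is a procedure that plays a positive, almost surely finite number of frozen batches without looking at rewards. It outputs $(x_1,\dots,x_b)\sim\mathcal D^{\otimes b}$ and satisfies:

- **(C1)** the Gram matrix $G$ of the rounds played obeys $G\succeq V$;
- **(C2)** for every $\theta$, the expected cost of these rounds is at most $\rho C$.

The next lemma rests on the classical comparison of linear normal experiments [15].

**Lemma II.1.** *If every plan has a $\rho$-covering, then every batch policy $\pi$ has a frozen policy $\pi'$ satisfying (1).*

*Proof.* Run a covering. Let the rows of $Z$ be the actions played, let $y$ hold their rewards, and let the rows of $F$ be $a_1,\dots,a_b$. Put $W=FG^+Z^\top$. By (C1), $WZ=F$ and $WW^\top=FG^+F^\top\preceq I$.

The covering ignores rewards, so $y\sim\mathcal N(Z\theta,\sigma^2I)$ given all its choices. With an independent standard Gaussian vector $\zeta$,
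$$Wy+\sigma(I-WW^\top)^{1/2}\zeta\sim\mathcal N(F\theta,\sigma^2I).$$
Give these rewards and the sets $x_1,\dots,x_b$ to $\pi$, obtain its next plan, and repeat. The simulated run has exactly the law of a real run of $\pi$. Its $M$ coverings last at least $n$ rounds and have expected cost at most $\rho R_n(\pi,\theta)$. Gaps are nonnegative, so truncating at round $n$ gives (1). ∎

Each lower bound has $N$ special actions, called *needles*. We draw a random instance in which a uniformly distributed needle $S$ is optimal and the other needles have mean zero. We compare it with a random *null* instance in which all needles have mean zero.

A *transcript* records the policy's randomness, the action sets, the actions and the rewards, up to a bounded stopping time. Its likelihood is $\mathbb E_\theta\prod_t\varphi_\sigma(X_t-\langle\theta,A_t\rangle)$, where $\varphi_\sigma$ is the noise density. Write $\Lambda_S$ for the likelihood given $S$, and $\Lambda_\varnothing$ for the null likelihood.

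**Lemma II.2.** *Let $\mathcal G$ be a set of transcripts, each playing at most $Q$ needles. Suppose that on $\mathcal G$ we have $\Lambda_S\ge\gamma\Lambda_\varnothing$ for every unplayed needle $S$. Then*
$$\mathbb P(\mathcal G\text{ occurs and needle }S\text{ is not played})\ge\gamma(1-Q/N)\,\mathbb P_\varnothing(\mathcal G).$$

*Proof.* The likelihoods are densities with respect to one measure, which depends only on the policy and $\mathcal D$. On $\mathcal G$ we have $\frac1N\sum_{S\text{ unplayed}}\Lambda_S\ge\gamma(1-Q/N)\Lambda_\varnothing$. Integrate over $\mathcal G$. ∎

## III. Frozen rules for stochastic linear bandits

### A. Stochastic linear bandits with a fixed action set

We begin with the simplest setting. Here a plan is a list of $b$ actions, and a frozen policy has to collect them like coupons.

**Theorem III.1.** *Let $m=\min\{b,d\}$. Then $\rho_{\rm fix}(b,d)\le\log^*m+22$.*

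*Proof.* Create two coupons for each of $a_1,\dots,a_b$. An *attempt* starts with all $2b$ coupons outstanding. In each round it collects and plays a uniformly random coupon among those outstanding at the start of the batch.

Let $u$ be the number outstanding and $z=b/u\in[1/2,\infty]$. The attempt ends when $z\ge\mathrm{tw}(J)$, where $J=\log^*m+2$. We repeat independent attempts until one has Gram matrix at least $V$. This ensures (C1).

**Step 1 (Length of an attempt).** A coupon survives a batch with probability $(1-1/u)^b\le e^{-z}$. By Markov's inequality, reaching $z\ge1$ takes at most $\sum_{j\ge0}\min\{1,2e^{-j/2}\}<4$ batches in expectation.

When $z\ge1$, the next value $z'$ satisfies $\mathbb P(z'<2^z)\le(2/e)^z$, again by Markov's inequality. Since $z$ never decreases, the length $T$ of an attempt obeys
$$\mathbb ET\le4+\sum_{j<J}\frac1{1-(2/e)^{\mathrm{tw}(j)}}\le4+J+5=\log^*m+11.$$
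By symmetry each coupon is played $\mathbb ET/2$ times in expectation. An attempt therefore has expected cost $C\,\mathbb ET$.

**Step 2 (Number of attempts).** We have $\mathrm{tw}(J)\ge2m^2$. If $m=b$, no coupon remains and the attempt succeeds.

If $m=d$, symmetry shows that each coupon remains with probability at most $1/(4d^2)$. The leverages $a_i^\top V^+a_i$ sum to at most $2d$ over all coupons. With probability at least $1-1/(2d)$, the remaining coupons thus have total leverage at most one. Their Gram matrix is then at most $V$, so that of the collected coupons is at least $2V-V$.

The expected number of attempts is at most $1+1/m$. Wald's identity gives (C2) with $\rho=(1+1/m)(\log^*m+11)\le\log^*m+22$. Apply Lemma II.1. ∎

The iterated logarithm is necessary when the last coupon matters.

**Theorem III.2.** *For all sufficiently large $m=\min\{b,d\}$,*
$$\rho_{\rm fix}(b,d)\ge\log^*m-\log^*\log^*m-7.$$

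*Proof.* Take $\sigma\le b^{-2}$ and put
$$s=\lfloor m^{1/3}\rfloor,\quad w=\log^*s,\quad N=s^2,\quad Q=2w^2s,\quad r=w-\log^*(12w^2)-2,\quad n=rb.$$

**Step 1 (Environment).** The actions are $s+N+1\le d$ standard basis vectors: $s$ *shares*, $N$ needles and one *safe* action. Draw $z_1,\dots,z_s$ independently and uniformly from $[N]$, and let $S\equiv\sum_i z_i\pmod N$. Share $i$ has mean $z_i/(4s^3)$, needle $S$ has mean $1/2$, and the safe action has mean $1/2-ws/(2b)$.

Then $\|\theta\|_2\le1$. The safe action has gap $ws/(2b)\le1/4$, and all other suboptimal actions have gaps in $[1/4,1/2]$. The null instance differs only in that needle $S$ has mean zero.

**Step 2 (A batch policy).** In the first batch, play each share once and otherwise play safe. Recover the $z_i$ by rounding, and play the resulting needle from then on. Rounding fails with probability at most $2se^{-b^2/128}$. For large $m$, the regret is at most $(w+2)s/2$ on every instance.

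**Step 3 (A frozen policy misses a share).** Stop the transcript at round $n$ or at the $Q$-th non-safe action, whichever comes first. Let $\mathcal G$ be the event that some share is unplayed.

Consider the null instance. At the start of each batch, draw an i.i.d. sequence from the current rule conditioned on playing a share, using any distribution if the rule plays no shares. Whenever the rule plays a share, let it take the next entry. Only the first $Q$ entries can be used before stopping. Let $O_j$ be the set of shares absent from these entries in all of the first $j$ batches.

Condition on the past. Let $p_i$ be the current share probabilities, and suppose $|O_j|=u\ge2$. By convexity,
$$\mu:=\mathbb E|O_{j+1}|=\sum_{i\in O_j}(1-p_i)^Q\ge u(1-1/u)^Q\ge u4^{-Q/u}.$$
Since $(1-p_i-p_{i'})^Q\le(1-p_i)^Q(1-p_{i'})^Q$, the variance of $|O_{j+1}|$ is at most $\mu$. Hence $|O_{j+1}|\ge\mu/2$ except with probability at most $4/\mu$.

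Define $u_0=s$ and $u_{j+1}=\frac12u_j4^{-Q/u_j}$. The numbers $y_j=6Q/u_j$ satisfy $y_0=12w^2$ and $y_{j+1}=2y_j2^{y_j/3}\le2^{y_j}$. Thus $y_r\le\mathrm{tw}(w-2)<\log_2s$, and $u_j\ge s/\log_2s$ for all $j\le r$. The map $u\mapsto u4^{-Q/u}$ is increasing, so induction and a union bound give
$$\mathbb P_\varnothing(\mathcal G)\ge\mathbb P_\varnothing(|O_r|\ge u_r)\ge1-\frac{2w\log_2s}{s}.$$

**Step 4 (Regret over the horizon).** Given $S$, any proper subset of the $z_i$ is independent and uniform. Lemma II.2 therefore applies with $\gamma=1$. If needle $S$ is not played, the cost up to stopping is at least $\min\{rws/2,Q/4\}=rws/2$. On some instance, the ratio of the two regrets is thus at least
$$\frac{rw}{w+2}\Big(1-\frac{2w^2}s\Big)\Big(1-\frac{2w\log_2s}s\Big)\ge r-3$$
for large $m$. Finally, $w\ge\log^*m-1$ and $\log^*(12w^2)\le\log^*w+1$ for large $m$. ∎

### B. Stochastic linear bandits with random action sets

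With random action sets, a batch policy can connect each opportunity to the previous one. In the following example it builds a long chain in one pass, whereas a strict policy can lengthen a chain by only one link per batch.

**Theorem III.3.** *There is a universal $c>0$ with the following property. Let $L=\min\{b,\lfloor\sqrt{d/13}\rfloor\}\ge8$, $n=Lb$ and $\sigma\le cL^{-17}$. There are a law $\mathcal D$ on finite subsets of the unit ball, a subset $\Theta$ of the unit ball, and a batch policy $\pi$ such that*

- *$R_n(\pi,\theta)\le3L$ for every $\theta\in\Theta$;*
- *every strict policy $\pi'$ has $R_n(\pi',\theta)\ge L^2/60$ for some $\theta\in\Theta$.*

*In particular, $\rho_{\rm iid}(b,d)\ge L/180$.*

*Proof.* Put $N=4L^2$, $H=400L^{12}$, $\lambda=640L^2$ and $\delta=1/(2\lambda HN)$. Choose $c$ so that $\sigma\le\delta/(3L)$.

**Step 1 (Environment).** A *vertex* is a pair $(\ell,v)$ with level $\ell\in[L+1]$ and label $v\in[L^5]$. Lemma IV.1 gives vectors $g_{\ell,v}\in\mathbb R^{8L^2}$ of norm at most $1/2$ with the following property. Any values in $[-1,1]$ on at most $4L^2$ vertices can be written as $\langle h,g_{\ell,v}\rangle$ with $\|h\|_2\le H$. Level zero consists of a single *root*, whose vector is zero.

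We work in $\mathbb R^{8L^2}\times\mathbb R\times\mathbb R^N$, which has dimension at most $d$. With probability $1-L/b$ the action set is $\{0\}$. Otherwise the round is *active* and has a uniform label $v$. It then offers:

- the *links* $(g_{\ell,v}-g_{\ell-1,u},0,0)$ for all $\ell,u$, with head $(\ell,v)$ and tail $(\ell-1,u)$, the tail being the root when $\ell=1$;
- the *closing actions* $(-g_{L+1,u},1/2,0)$ for all $u$, with tail $(L+1,u)$;
- the needles $(0,0,e_j)$ for $j\in[N]$.

Any four vertex vectors are linearly independent. Hence an active set determines its label, and each link or closing action determines its endpoints. Let
$$\Theta=\{(\xi,\,2\delta S,\,e_S/2):\ \|\xi\|_2\le1/4,\ S\in[N]\}.$$
In an active round needle $S$ has mean $1/2$, and every other action has a gap in $[1/4,3/4]$.

**Step 2 (A batch policy).** Let $v_1,v_2,\dots$ be the labels of the active rounds. In the first $L+1$ of these rounds, play the links of the path
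$$\text{root}\to(1,v_1)\to\dots\to(L+1,v_{L+1}).$$
In the next active round, play the closing action with tail $(L+1,v_{L+1})$. The means of these $L+2$ actions sum to $\delta S$. Once their rewards are revealed, estimate $S$ by rounding and play that needle in all later active rounds.

Given the action sets, Chebyshev's inequality bounds the error probability by $4(L+2)\sigma^2/\delta^2\le1/L$. In expectation, at most $L$ active rounds are spent waiting for the batch to end, and there are $L^2$ active rounds in total. The regret is at most $\frac34(L+2+L+L)\le3L$.

**Step 3 (A strict policy has no complete chain).** Draw $S$ uniformly. Independently draw $\xi\in\mathbb R^{8L^2}$ with density $p(\xi)\propto e^{-\lambda\|\xi\|_2}$. The instance is $(\xi,2\delta S,e_S/2)$ and the null instance is $(\xi,0,0)$. Let $\mathcal G$ be the event that both of the following hold.

(a) The number of active rounds lies in $[L^2/2,2L^2]$.

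(b) For all distinct active rounds $t,t'$ with $t'$ in the same batch as $t$ or an earlier one, the label of round $t$ differs from the label of round $t'$ and from the tail label of $A_{t'}$, if there is one.

Condition (a) fails with probability at most $4/L^2$ by Chebyshev's inequality. For rounds ordered as in (b), strictness makes $(\mathcal A_{t'},A_{t'})$ independent of $\mathcal A_t$. So (b) fails with probability at most $n^2(L/b)^2\cdot2/L^5=2/L$. Hence $\mathbb P_\varnothing(\mathcal G)\ge2/3$.

On $\mathcal G$, each vertex is the head of at most one played link. Moreover, consecutive links of any directed path are played in strictly increasing batches. There are only $L$ batches, so no vertex of level $L+1$ is reachable from the root through played links.

**Step 4 (Regret over the horizon).** Fix a transcript in $\mathcal G$. Give value $0$ to the root and the reachable vertices, and value $-1$ to all others. The two ends of a played link have the same value, because its head has no other incoming played link. Every closing action has a tail of value $-1$.

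The played actions involve at most $4L^2$ vertices. Choose $h$ with $\|h\|_2\le H$ that realizes their values. If needle $S$ is unplayed, the parameters
$$(\xi,2\delta S,e_S/2)\quad\text{and}\quad(\xi+\delta Sh,0,0)$$
give the same mean to every played action. Since $p(\xi-\delta Sh)\ge e^{-\lambda\delta NH}p(\xi)$, a change of variables yields $\Lambda_S\ge e^{-1/2}\Lambda_\varnothing$.

By Lemma II.2, $\mathcal G$ occurs with needle $S$ unplayed with probability at least $e^{-1/2}\cdot\frac12\cdot\frac23>\frac15$. The norm of $\xi$ has a gamma law with mean $8L^2/\lambda=1/80$, so $\mathbb P(\theta\notin\Theta)\le1/20$. With probability at least $3/20$, therefore, $\theta\in\Theta$ and the cost is at least $L^2/8$. Some $\theta\in\Theta$ has regret at least $3L^2/160>L^2/60$. ∎

**Remark III.4.** Take $b\ge8$ and $d\ge13b^2$. The policy $\pi$ above is in particular an online policy, and every frozen $\pi'$ satisfies
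$$R_n(\pi',\theta)\ge\frac b{180}R_n(\pi,\theta)\ge\frac b{180}R_{n/b}(\pi,\theta)$$
for some $\theta$. For general policies, no other frozen batch version can thus improve the bound $bR_{n/b}(\pi)$ of [1] by more than a constant. If rules may vary, this same $\pi$ runs under batched feedback at no loss.

We now show that $\sqrt d$ is the right order. Fix a plan $f$. Its *average rule* $\bar q$ acts on a set $x$ as follows. It draws $i$ uniformly from $[b]$, draws $x'_1,\dots,x'_{i-1}$ internally from $\mathcal D$, and plays $f_i(x'_1,\dots,x'_{i-1},x)$. One batch of $\bar q$ has expected cost $C$.

Algorithm 1 first uses $\bar q$ to build a reserve of data. It then constructs $x_1,\dots,x_b$ one at a time, and we write $q_i=f_i(x_1,\dots,x_{i-1},\cdot)$. Actions that are large relative to the reserve are taken from real rounds. The others are covered together by a replay.

> **Algorithm 1: Covering with a reserve**
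>
> Put $k=\lceil2\sqrt d\rceil$ and $\kappa=(k-1)/\ln k$. Run complete epochs $e=1,2,\dots$ until $x_b$ has been constructed.
>
> **Reserve.** Play $\bar q$ for $k2^{e-1}$ batches, and let $B_e$ be their Gram matrix. Call $a$ *light* if $5aa^\top\preceq B_e$, and *heavy* otherwise. Put $Y_e(a)=5(B_e^+)^{1/2}aa^\top(B_e^+)^{1/2}$ for light $a$, and $Y_e(a)=0$ for heavy $a$. Set $I_e=\emptyset$.
>
> **Extension.** Repeat the following for the next index $i$.
>
> 1. For $x\sim\mathcal D$, let $p_i=\mathbb P(q_i(x)\text{ is heavy})$ and $\bar Y_i=\mathbb E\,Y_e(q_i(x))$.
> 2. Draw $x\sim\mathcal D$ internally. If $q_i(x)$ is light, set $x_i=x$.
> 3. Otherwise, play batches of the rule that uses $q_i$ with probability $\alpha_i=\min\{1,1/(bp_i)\}$ and $\bar q$ with the remaining probability. Continue until some round uses $q_i$ and plays a heavy action. Let $x_i$ be the action set of the first such round.
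> 4. Put $a_i=q_i(x_i)$ and add $i$ to $I_e$. End the extension if $i=b$ or $\lambda_{\max}\big(\sum_{j\in I_e}(Y_e(a_j)-\kappa\bar Y_j)\big)>2$.
>
> **Replay.** Use the rule that draws $i$ uniformly from $[b]$, applies $q_i$ if $i\in I_e$, and applies $\bar q$ otherwise. Play groups of $k$ batches until the rounds of one group satisfy $\sum_tY_e(A_t)\succeq\kappa\sum_{i\in I_e}\bar Y_i-2I$.

**Theorem III.5.** *For all $b$ and $d$, $\rho_{\rm iid}(b,d)\le\min\{b,40\sqrt d\}$. Together with Theorem III.3,*
$$\rho_{\rm iid}(b,d)=\Theta(\min\{b,\sqrt d\}).$$

*Proof.* Let $c_i=\mathbb E_{x\sim\mathcal D}\Delta_\theta(x,q_i(x))$, a function of $x_1,\dots,x_{i-1}$. When the sets have law $\mathcal D^{\otimes b}$, we have $\mathbb E\sum_ic_i=C$.

For the bound $b$, play $q_i$ throughout the $i$-th batch and let $x_i$ be its first action set. This is the repetition device of [1], and it is a $b$-covering. It remains to show that Algorithm 1 is a $40\sqrt d$-covering.

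**Step 1 (Law of the output).** For the analysis, draw the action sets and actions of all reserves in advance, including those of epochs that never start. Condition on them and on everything preceding the construction of $x_i$.

With probability $1-p_i$, the set $x_i$ has law $\mathcal D$ conditioned on $q_i(x)$ being light. With probability $p_i$, it has law $\mathcal D$ conditioned on $q_i(x)$ being heavy. Its conditional law is therefore $\mathcal D$. So $(x_1,\dots,x_b)\sim\mathcal D^{\otimes b}$, independently of all the reserves.

**Step 2 (Within an epoch).** We have $0\preceq Y_e(a)\preceq I$, so the last extension step overshoots its threshold by at most one. Summing over the successful replay group gives
$$\sum_{i\in I_e}Y_e(a_i)\preceq\kappa\sum_{i\in I_e}\bar Y_i+3I\preceq\sum_tY_e(A_t)+5I.$$
Light actions lie in the range of $B_e$. Multiplying on both sides by $B_e^{1/2}$ and dividing by five, we obtain
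$$\sum_{i\in I_e:\ a_i\text{ light}}a_ia_i^\top\preceq\sum_tA_tA_t^\top+B_e.$$
Each heavy $a_i$ was itself played during the extension. All these rounds are distinct, so summing over epochs proves (C1).

**Step 3 (Numbers of epochs and groups).** Condition on the past and the current reserve. Apply Lemma IV.2 to the extension with $\beta=\ln k$ and $u=2\ln k$. The eigenvalue threshold is crossed with probability at most $d/k^2\le1/4$. Hence epoch $e$ starts with probability at most $4^{-(e-1)}$, and the expected number of epochs is at most $4/3$.

Next condition on everything preceding a replay group. Its rounds are i.i.d., and $\sum_t\mathbb EY_e(A_t)\succeq k\sum_{i\in I_e}\bar Y_i$. Apply Lemma IV.2 with $\beta=-\ln k$ and $u=2\ln k$. With probability at least $3/4$,
$$\sum_tY_e(A_t)\succeq\frac{1-1/k}{\ln k}\sum_t\mathbb EY_e(A_t)-2I\succeq\kappa\sum_{i\in I_e}\bar Y_i-2I.$$
Given the past, a replay thus takes at most $4/3$ groups in expectation.

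**Step 4 (Number of heavy actions).** We use the leverage argument for uniform sampling from [16]. Fix $e$, and let $a=a_i$ for a uniformly random index $i$. By Step 1, $a$ and the $k2^{e-1}b$ actions of reserve $e$ are i.i.d. Their leverages sum to at most $d$. Hence $\ell=a^\top(B_e+aa^\top)^+a$ has mean at most $d/(k2^{e-1}b)$.

Since $aa^\top\preceq\ell(B_e+aa^\top)$, the action $a$ is light for $B_e$ whenever $\ell\le1/6$. Markov's inequality and a sum over all reserves give
$$\mathbb E\sum_ip_i=\mathbb E\,\#\{i:a_i\text{ is heavy in its epoch}\}\le\sum_{e\ge1}\frac{6d}{k2^{e-1}}\le3k.$$

**Step 5 (Total cost).** By Step 3, the reserves cost at most $\sum_e4^{-(e-1)}k2^{e-1}C=2kC$ in expectation.

At index $i$, real batches are needed with conditional probability $p_i$. Each succeeds with probability $1-(1-\alpha_ip_i)^b\ge\alpha_ip_ib/2$ and has expected cost at most $C+\alpha_ibc_i$. By Wald's identity, index $i$ has conditional expected cost at most
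$$\frac{2}{\alpha_ib}(C+\alpha_ibc_i)\le2\Big(p_i+\frac1b\Big)C+2c_i.$$
An index with $p_i=0$ costs nothing. By Step 4, all extensions cost at most $(6k+4)C$ in expectation.

A replay group has conditional expected cost at most $k(C+\sum_{i\in I_e}c_i)$. By Step 3 and Wald's identity, all replays cost at most $\frac43k(\frac43+1)C\le4kC$ in expectation.

The total is at most $(12k+4)C\le40\sqrt d\,C$. This proves (C2), and Lemma II.1 completes the proof. ∎

### C. Stochastic linear bandits with constant noise

The chain in Theorem III.3 needs small noise, because each link is observed only once. To tolerate constant noise we protect the chain by an error-correcting code. The difficulty is that a strict policy can read the parity checks of many overlapping chains.

**Theorem III.6.** *For every $\varepsilon\in(0,1)$ there is $\sigma>0$ such that the following holds for all sufficiently large $b$. There are a law $\mathcal D$ in dimension $b^{O(b)}$, a horizon $n$, and a set $\Theta$ of instances with all mean rewards in $\{0,\frac12,1\}$, such that*

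- *some batch policy has regret at most $b+1$ on every instance in $\Theta$;*
- *every strict policy has regret at least $b^{2-\varepsilon}$ on some instance in $\Theta$.*

*Proof.* Fix an integer $k>1+2/\varepsilon$. Choose $\beta\in(0,1/4)$ with $h_2(2\beta)=1/(32k)$, where $h_2$ is the binary entropy. Choose $\sigma$ with $e^{-1/(32\sigma^2)}\le\beta/2$. Put
$$s=\lfloor b/\ln^3b\rfloor,\quad \ell=16s,\quad D=k\ell,\quad \tau=\lceil b^{2/(k-1)}\rceil,\quad r=\lfloor\ell/(4\tau)\rfloor,\quad n=rb<b^2.$$

**Step 1 (A code).** Split $[D]$ into $k$ consecutive *windows* of length $\ell$. There is a matrix $\Gamma\in\mathbb F_2^{2s\times D}$ with two properties:

- **(P1)** any $3\ell/4$ columns from one window span $\mathbb F_2^{2s}$;
- **(P2)** the first $s$ rows annihilate no nonzero vector of weight at most $2\beta D$.

To see this, draw $\Gamma$ uniformly. Property (P1) fails only if a nontrivial combination of rows has weight at most $\ell/4$ in some window. By Hoeffding's inequality this has probability at most $k2^{2s}e^{-\ell/8}=o(1)$. Property (P2) fails with probability at most $2^{h_2(2\beta)D-s}=2^{-s/2}$.

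**Step 2 (Environment).** Consider the tree of words of length at most $D$ over the alphabet $[b^6]$. Call its nonempty words *nodes*. There is one action for each node, there are $2s$ *check* actions for each leaf, and there is one needle for each element of $\mathbb F_2^s$. These actions are distinct standard basis vectors multiplied by $\sqrt d$, so any means in $[0,1]$ correspond to $\|\theta\|_2\le1$.

Each round has a uniform label $v\in[b^6]$. It offers the nodes whose last letter is $v$, all checks and all needles.

An instance consists of a bit $z_\nu$ for each node $\nu$ and a vector $S\in\mathbb F_2^s$. For a leaf $u$, let $z[u]\in\mathbb F_2^D$ list the bits on its path. Node $\nu$ has mean $z_\nu/2$. The means of the checks of $u$ are the bits of $\Gamma z[u]+(0,S)$, divided by two. Needle $S$ has mean one.

We draw $z$ and $S$ independently and uniformly. In the null instance the check bits are $\Gamma z[u]$.

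**Step 3 (A batch policy).** In round $i\le D$, play the word formed by the first $i$ labels. Then play each check of the resulting leaf $u$ exactly $\lceil\ln^2b\rceil$ times. For large $b$ this fits in the first batch. Read each bit by comparing its average reward with $1/4$.

More than $\beta D$ node bits are misread with probability at most $e^{-\beta^2D/2}$. Some check is misread with probability at most $2s\,e^{-\ln^2b/(32\sigma^2)}$. Both probabilities are $o(b^{-2})$. Outside these events, (P2) determines $z[u]$ from the readings and the first $s$ checks. The other checks then give $S$. Playing this needle from the second batch on gives regret at most $b+1$.

**Step 4 (A strict policy sees little of each path).** Let $\mathcal G$ be the event that the label of each round occurs in no node played in another round of the same batch or of an earlier batch. The independence used in Theorem III.3 gives $\mathbb P_\varnothing(\mathcal G)\ge1-n^2D/b^6\ge1-1/b$.

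Fix a transcript in $\mathcal G$, and let $O$ be its set of played nodes. Distinct played nodes on one path belong to distinct batches. So every path contains at most $r$ nodes of $O$. Also $|O|<b^2\le\tau^{k-1}$.

**Step 5 (The checks hide the needle).** We claim that for every $y\in\mathbb F_2^{2s}$ there are bits $h_\nu$, vanishing on $O$, with $\Gamma h[u]=y$ for every leaf $u$.

We define $h$ one window of depths at a time. For a word $\nu$ of length $j\ell$, let $y_\nu=y-\Gamma h[\nu]$, where $h[\nu]$ is padded with zeros. Let $o(\nu)$ count the nodes of $O$ strictly below $\nu$. For $0\le j\le k-1$ we maintain
$$y_\nu=0\quad\text{or}\quad o(\nu)<\tau^{k-1-j}. \tag{2}$$
This holds for the empty word. If $y_\nu=0$, put zeros in the next window below $\nu$.

Otherwise, call a descendant $\nu'$ of length $(j+1)\ell$ *crowded* if $o(\nu')\ge\tau^{k-2-j}$. By (2), fewer than $\tau$ descendants are crowded. Their paths contain at most $\tau r\le\ell/4$ nodes of $O$. By (P1), there is a vector $c$ supported on window $j+1$ that vanishes at the depths of those nodes and satisfies $\Gamma c=y_\nu$.

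In this window below $\nu$, set $h=0$ on $O$ and $h=c_i$ on all other nodes of depth $i$. Every crowded descendant now has $y_{\nu'}=0$, so (2) is preserved. In the last window, $y_\nu\ne0$ forces $o(\nu)=0$. Hence every leaf ends with $y_u=0$, which proves the claim.

**Step 6 (Regret over the horizon).** Apply the claim with $y=(0,S)$, for an unplayed needle $S$. The instance $(z,S)$ and the null instance with bits $z+h$ give the same mean to every played action. Since $z+h$ is uniform, $\Lambda_S=\Lambda_\varnothing$.

By Lemma II.2, the optimal needle is never played with probability at least $(1-n/2^s)(1-1/b)\ge1/2$. Every other action has gap at least $1/2$. Some instance therefore has regret at least
$$n/4=\Omega\big(b^{2-2/(k-1)}/\ln^3b\big),$$
which exceeds $b^{2-\varepsilon}$ for large $b$. ∎

## IV. Supplementary discussions

### A. The vectors in Theorem III.3

The chain needs many labels to avoid collisions, but a policy touches few of them. The next lemma lets all labels share a space of small dimension.

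**Lemma IV.1.** *For integers $P\ge s\ge1$ there are $g_1,\dots,g_P\in\mathbb R^{2s}$ of norm at most $1/2$ with the following property. For every $U\subseteq[P]$ with $|U|\le s$ and every $\phi:U\to[-1,1]$, some $h$ with $\|h\|_2\le16(sP)^{3/2}$ satisfies $\langle h,g_i\rangle=\phi(i)$ on $U$.*

*Proof.* It suffices to treat $|U|=s$. Draw $P$ independent standard Gaussian vectors. The distance from one of them to the span of $s-1$ others is distributed as the norm of a standard Gaussian vector in dimension $s+1$. It is below $1/(4P)$ with probability at most $(4P)^{-s-1}$.

There are at most $P^s$ such distances, so all are at least $1/(4P)$ with probability at least $15/16$. By Markov's inequality, the squared norms sum to at most $4sP$ with probability at least $1/2$. Fix an outcome with both properties and divide the vectors by $4\sqrt{sP}$.

The dual basis $(g_i^*)_{i\in U}$ in the span of $(g_i)_{i\in U}$ then has norms at most $16P\sqrt{sP}$. Take $h=\sum_{i\in U}\phi(i)g_i^*$. ∎

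### B. The concentration bound in Theorem III.5

The following is an instance of Tropp's method for matrix martingales [17].

**Lemma IV.2.** *Let $Y_j$ be adapted $d\times d$ matrices with $0\preceq Y_j\preceq I$, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past. For all $\beta\in\mathbb R$ and $u>0$,*
$$\mathbb P\Big(\exists j:\ \lambda_{\max}\Big(\sum_{i\le j}\big(\beta Y_i-(e^\beta-1)\bar Y_i\big)\Big)\ge u\Big)\le de^{-u}.$$

*Proof.* Convexity gives $e^{\beta Y_j}\preceq I+(e^\beta-1)Y_j$. Hence $\log\mathbb E_{j-1}e^{\beta Y_j}\preceq(e^\beta-1)\bar Y_j$.

For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ [18, Corollary 3.3]. The trace exponential is monotone, so the trace exponential of the sum in the statement is a nonnegative supermartingale starting at $d$. Ville's inequality completes the proof. ∎

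### C. Role of the assumptions

Our upper bounds make no structural assumption on the policy. Correspondingly, we do not claim that the policies in our lower bounds satisfy the informativeness and monotonicity assumptions of [1].

Gaussian noise enters the upper bounds only through Lemma II.1. For a fixed action set, one attempt with $J=\log^*b+2$ plays every planned action. The factor $\log^*b+11$ therefore holds for arbitrary reward distributions.

Algorithm 1 uses exact knowledge of $\mathcal D$, and we make no claim about its running time. The lower bounds hold even when the strict or frozen policy knows $\mathcal D$, the noise level and the family of instances.

## V. Conclusion

We have separated the cost of keeping a decision rule fixed from the cost of waiting for rewards. With a fixed action set, keeping the rule fixed costs an iterated logarithm, which supports the view of [1] that the restriction is mild. With random action sets, the worst-case factor is $\Theta(\min\{b,\sqrt d\})$. It can account for the entire factor $b$ attributed to batching.

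Our lower bound with the optimal dimension uses polynomially small noise, and our constant-noise example uses exponential dimension. Determining the price jointly in the batch size, the dimension and the noise level remains open.
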